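# Convergence of Kernel Embedding Likelihood-Free Inference by Comparison with Importance Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Hsu and Ramos (2019) state that four surrogates in kernel embedding likelihood-free inference (KELFI) converge at rate $O_p((m\lambda)^{-1/2}+\lambda^{1/2})$, given $m$ simulations and regularization $\lambda$. We derive these guarantees from one elementary inequality. The KELFI weights minimize a quadratic that bounds their error, so it suffices to evaluate that quadratic at importance sampling weights. The proof imports no convergence theorem and gives the better rate $O_p(m^{-1}\lambda^{-1/2}+\lambda^{1/2})$. The original statements follow from their own hypotheses unless the parameter domain is countably infinite. In that case we show that they are false as printed, and prove corrected versions.

## 1 Introduction

Many scientific models can be simulated although their likelihoods cannot be evaluated. KELFI (Hsu and Ramos, 2019) replaces the likelihood by a surrogate built from a conditional mean embedding (CME). This yields further surrogates for the marginal likelihood, the posterior and the posterior embedding. Theorems 3.1–3.4 of that paper, which we call HR 3.1–3.4, assert a common convergence rate for all four.

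The original proof imports a pointwise rate for CMEs from Song et al. (2009, Theorem 6). It then infers the same rate for an operator in Hilbert–Schmidt norm, and bounds each error by that norm. The statistical work thus lies in the imported theorem. The inference is also a gap, since pointwise convergence of operators does not imply convergence in norm.

We give a direct argument in three steps: (1) the mean squared error is bounded by a quadratic in the weights, (2) the KELFI weights minimize this quadratic, and (3) at importance sampling weights, its expectation is a one-line variance calculation. Each guarantee then comes from a choice of importance weights. We need no operator perturbation, spectral decomposition or concentration inequality. The comparison idea is borrowed from covariate balancing (Section 4).

We depart from the printed statements only on countably infinite domains. There, HR 3.1 need not be uniform in the parameter, and HR 3.2–3.4 need the proposal to cover the prior. Section 5.2 shows that neither correction can be omitted.

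## 2 The Likelihood-Free Setting

A simulator draws $x\sim p(x|\theta)$ for $\theta\in\vartheta$. Simulations $x$ and observations $y$ lie in a common space $\mathcal D$. Given a prior $p(\theta)$ and an $\epsilon$-kernel $\kappa_\epsilon$, the targets are

$$
p_\epsilon(y|\theta)=\mathbb E[\kappa_\epsilon(y,X)\mid\theta],\qquad
p_\epsilon(y)=\int p_\epsilon(y|\theta)p(\theta)\,d\theta,\qquad
p_\epsilon(\theta|y)=\frac{p_\epsilon(y|\theta)p(\theta)}{p_\epsilon(y)}.
$$

On a countable domain, $d\theta$ is counting measure. The data are $m$ independent pairs with $\theta_j\sim\pi$ and $x_j\sim p(x|\theta_j)$, where $\pi$ is a proposal distribution. We write $\|\cdot\|_\pi$ for the $L^2(\pi)$ norm.

## 3 Convergence of the KELFI Surrogates

We treat the model, learning and inference stages in turn. The kernels are fixed, and $\lambda=\lambda_m>0$ is any deterministic sequence. All our bounds have the rate

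$$
\rho:=m^{-1}\lambda^{-1/2}+\lambda^{1/2}\ \le\ (m\lambda)^{-1/2}+\lambda^{1/2}.
$$

The right-hand side is the original rate, which is at best of order $m^{-1/4}$. In contrast, $\lambda=1/m$ gives $\rho=2m^{-1/2}$.

### 3.1 Conditional Mean Embeddings

We keep the framework of Hsu and Ramos. The kernels $\ell$ on $\vartheta$ and $k$ on $\mathcal D$ are bounded and positive definite, with reproducing kernel Hilbert spaces $\mathcal H_\ell$ and $\mathcal H_k$. The $\epsilon$-kernel is a positive multiple of $k$. With $\ell_\theta:=\ell(\theta,\cdot)$, the conditional mean operator $\mathcal U:\mathcal H_\ell\to\mathcal H_k$ satisfies

$$
\mathcal U\ell_\theta=\mathbb E[k(X,\cdot)\mid\theta].
$$

Their analysis takes $\mathcal U$ to be Hilbert–Schmidt, whereas we need it only to be bounded. They also take the kernels to be characteristic, which we use only in Theorem 3.5.

With $L=\{\ell(\theta_i,\theta_j)\}_{i,j=1}^m$, the empirical operator acts on $u\in\mathcal H_\ell$ by

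$$
\hat{\mathcal U}u=\sum_{j=1}^m\hat w_j\,k(x_j,\cdot),\qquad
\hat w=(L+m\lambda I)^{-1}\mathbf u,\qquad \mathbf u=\{u(\theta_j)\}_{j=1}^m. \tag{3.1}
$$

For $h\in L^2(\pi)$, put

$$
u_h:=\int h(\theta)\,\ell_\theta\,d\pi(\theta),\qquad\text{so that}\qquad
\langle f,u_h\rangle=\int fh\,d\pi\quad\text{for } f\in\mathcal H_\ell. \tag{3.2}
$$

The covariance operator $C_{\Theta\Theta}$ of the sampled parameters is the map $h\mapsto u_h$ restricted to $\mathcal H_\ell$. The hypothesis $\ell_\theta\in\operatorname{image}(C_{\Theta\Theta})$ of HR 3.1–3.4 is therefore the first of the following conditions.

- **(R) Range.** For each $\theta$, there is $h_\theta\in\mathcal H_\ell$ with $\ell_\theta=u_{h_\theta}$.
- **(U) Uniform range.** Condition (R) holds with $A:=\sup_\theta\|h_\theta\|_\pi<\infty$.
- **(O) Overlap.** The prior has a density $r\in L^2(\pi)$ with respect to $\pi$.

Condition (O) is automatic when the proposal is the prior. Theorem 3.5 relates (U) to (R).

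### 3.2 Model: The Surrogate Likelihood

The kernel means likelihood is $q(y|\theta):=\langle\kappa_\epsilon(y,\cdot),\hat{\mathcal U}\ell_\theta\rangle$. The following result is proved in Appendix A.3.

**Theorem 3.1.** *Under (R), $\sup_y|q(y|\theta)-p_\epsilon(y|\theta)|=O_p(\rho)$ for each $\theta$. Under (U), $\sup_{\theta,y}|q(y|\theta)-p_\epsilon(y|\theta)|=O_p(\rho)$.*

### 3.3 Learning: The Surrogate Marginal Likelihood

The learning objective is $q(y):=\int q(y|\theta)p(\theta)\,d\theta$. Appendix A.4 proves its convergence.

**Theorem 3.2.** *Under either (U) or (O), $\sup_y|q(y)-p_\epsilon(y)|=O_p(\rho)$.*

### 3.4 Inference: The Surrogate Posterior and Its Embedding

The surrogate posterior is $q(\theta|y):=q(y|\theta)p(\theta)/q(y)$. The surrogate and true posterior embeddings are

$$
\tilde\mu_y:=\int\ell_\theta\,q(\theta|y)\,d\theta,\qquad
\mu_y:=\int\ell_\theta\,p_\epsilon(\theta|y)\,d\theta.
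$$

As in HR 3.3 and 3.4, the next two theorems assume that $q(y)\ge\delta>0$ for all $m\ge M$ and all $y$ under consideration. Their proofs are in Appendices A.5 and A.6.

**Theorem 3.3.** *Assume (U), or assume (O) with $\vartheta$ countable. Then $q(\theta|y)-p_\epsilon(\theta|y)=O_p(\rho)$ pointwise. The rate is uniform in $\theta$ if $\sup_\theta p(\theta)$ and $\sup_\theta p_\epsilon(y|\theta)$ are finite. It is uniform in $y$ if $\sup_y p_\epsilon(\theta|y)$ is finite.*

**Theorem 3.4.** *Under either (U) or (O), $\|\tilde\mu_y-\mu_y\|_{\mathcal H_\ell}=O_p(\rho)$.*

### 3.5 Scope: The Original Statements

We now return to exactly the hypotheses of Hsu and Ramos. The proof is in Appendix A.7.

**Theorem 3.5.** *Let $\ell$ be characteristic and assume (R).*

*(a) If $\vartheta$ is not countably infinite, then (U) holds. Hence HR 3.1–3.4 hold as printed, for every prior and proposal, at the improved rate $\rho$.*

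*(b) If $\vartheta$ is countably infinite, then HR 3.1 holds pointwise in $\theta$ and uniformly in $y$, and HR 3.2–3.4 hold under (O), all at rate $\rho$.*

The reason for (a) is that, for a characteristic kernel, (R) forces $\vartheta$ to be countable. The original statements are thus vacuous on continuous domains. Theorems 3.2 and 3.4 under (O) do not use (R), and they do apply on such domains (Section 5.1).

## 4 Related Work

The closest earlier argument comes from causal inference. Kallus (2016) and Wong and Chan (2018) obtain root-$m$ rates for kernel balancing estimators of a scalar mean by comparing optimized weights with inverse propensity weights. Hirshberg et al. (2019, equation (5) and Lemma 1) set out this comparison and the duality between such weights and ridge regression. In kernel quadrature, Bach (2017, Section 3.1) records both the split into quadrature error and noise and the calculation for Monte Carlo weights.

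Lemma A.1 is a Hilbert-valued form of that argument, and we do not claim the device as new. Our observation is that (R) supplies importance weights for evaluation at a point, while (O) supplies them for the marginal likelihood and for every coordinate of the posterior embedding. One comparison therefore covers all of KELFI.

Other work studies CMEs as regression estimators. Grünewälder et al. (2012) and Li et al. (2022) obtain rates from vector-valued regression theory. Chowdhury et al. (2020) treat sequential designs, and Muandet et al. (2021) treat CMEs averaged over a second input distribution. The most elementary general analysis of ridge regression that we know is that of Mourtada and Rosasco (2022), who bound the scalar prediction risk using exchangeability, the Sherman–Morrison identity and operator convexity. We need only linear functionals of the error, which lets us avoid those tools too.

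Hsu and Ramos note that (R) may fail on continuous domains, and Klebanov et al. (2020) stress that it is hard to verify. Appendix A.7 shows that it always fails there for characteristic kernels.

## 5 Examples

### 5.1 Continuous Parameters: A Location Model

Let $\vartheta=\mathcal D=\mathbb R^D$, let $\ell=k$ be Gaussian, and let $X=\theta+Z$ for any noise $Z$ whose law does not depend on $\theta$. Then $\mathcal Uf=\mathbb E f(\cdot-Z)$ is an average of isometries, so $\|\mathcal U\|\le1$. Take the prior as the proposal and $\lambda=1/m$. Theorems 3.2 and 3.4 give the rate $O_p(m^{-1/2})$, although (R) fails.

### 5.2 Countably Many Parameters: A Counterexample

Let $\vartheta=\{1,2,\dots\}$ and

$$
\ell(i,i')=1+\mathbf 1\{i=i'\},\qquad \pi(i)=2^{-i},\qquad \lambda=m^{-1/2}.
$$

The printed rate is then $m^{-1/4}$. Let the simulator always return the observation $y$, so that $p_\epsilon(y|i)=c:=\kappa_\epsilon(y,y)>0$.

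**The hypotheses hold.** The space $\mathcal H_\ell$ consists of the functions $a+b$, with $a$ constant and $b$ square summable, and has squared norm $a^2+\sum_i b_i^2$. A distribution $P$ has embedding $i\mapsto1+P(\{i\})$, so $\ell$ is characteristic. The operator $\mathcal U(a+b)=a\,k(y,\cdot)$ has rank one. Condition (R) holds with $h_i=2^i\mathbf 1_{\{i\}}$.

Let $N_i$ count the samples equal to $i$, and put $t_i=N_i/(N_i+\sqrt m)$ and $T=\sum_i t_i$. Substitution shows that $(L+\sqrt m\,I)v=c\mathbf 1$ is solved by $v_j=c/[(1+T)(N_{\theta_j}+\sqrt m)]$. Hence

$$
q(y|i)=\sum_jv_j\,\ell(\theta_j,i)=c-c\,\frac{1-t_i}{1+T}. \tag{5.1}
$$

Since $T\ge\sum_iN_i/(2m)=1/2$, we always have $c/3\le q(y|i)\le c$. In particular, $q(y)\ge c/3$ for every prior.

**The conclusions fail.** Let $n=\lceil2\log_2m\rceil$. With probability at least $1-m2^{-n}\ge1-1/m$, no sample exceeds $n$. On this event $T\le n$, and (5.1) gives

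$$
p_\epsilon(y|i)-q(y|i)\ge\frac{c}{n+1}\qquad\text{for all }i>n.
$$

This contradicts the uniform rate in HR 3.1, whatever the prior.

Now take $p(i)=1/(i(i+1))$, whose mass beyond $n$ is $1/(n+1)$. On the same event,

$$
p_\epsilon(y)-q(y)\ge c/(n+1)^2,
$$

contradicting HR 3.2.

The true posterior equals the prior, and $q(y|1)=c+O_p(m^{-1/4})$ by Theorem 3.1. So, with probability tending to one,

$$
q(1|y)-p_\epsilon(1|y)=\frac{q(y|1)-q(y)}{2q(y)}\ge\frac1{4(n+1)^2},
$$

contradicting HR 3.3. The left-hand side equals $(\tilde\mu_y-\mu_y)(1)$, which is at most $\sqrt2\,\|\tilde\mu_y-\mu_y\|$. This contradicts HR 3.4.

## 6 Conclusion

The KELFI guarantees follow from minimizing one quadratic and computing two variances. The argument improves the best attainable rate in the original bounds from $m^{-1/4}$ to $m^{-1/2}$. Under overlap, it also removes the range hypothesis for the marginal likelihood and the posterior embedding.

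## A Proofs of the Convergence Guarantees

Appendix A.2 contains the only statistical estimate. Appendices A.3–A.6 apply it, and Appendix A.7 recovers the original statements.

### A.1 Kernel Bounds and Notation

As usual, kernels and singletons are measurable and both Hilbert spaces are separable. By separability, the suprema of linear functionals below reduce to countable suprema. Let $\bar\ell$, $\bar k$ and $\bar\kappa$ be the suprema of $\|\ell_\theta\|$, $\|k(x,\cdot)\|$ and $\|\kappa_\epsilon(y,\cdot)\|_{\mathcal H_k}$. Put

$$
B=\max\{\|\mathcal U\|,\bar k\},\qquad K=\bar\kappa B\max\{1,\bar\ell\}.
$$

Denote the errors by

$$
\Delta_y(\theta)=q(y|\theta)-p_\epsilon(y|\theta),\qquad
e(\theta)=\sup_y|\Delta_y(\theta)|,\qquad
\bar\Delta_y=q(y)-p_\epsilon(y).
$$

By definition, $\Delta_y=(\hat{\mathcal U}-\mathcal U)^*\kappa_\epsilon(y,\cdot)\in\mathcal H_\ell$. So (3.2) gives

$$
\Big|\int\Delta_yh\,d\pi\Big|=|\langle\Delta_y,u_h\rangle|\le\bar\kappa\,\|(\hat{\mathcal U}-\mathcal U)u_h\|. \tag{A.1}
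$$

We pass from second moment bounds to $O_p$ bounds by Markov's inequality without further comment.

### A.2 The Comparison Lemma

**Lemma A.1.** *For every $h\in L^2(\pi)$, $m\ge1$ and $\lambda>0$,*

$$
\mathbb E\sup_y\Big(\int\Delta_yh\,d\pi\Big)^2\le K^2\rho^2\|h\|_\pi^2.
$$

*Proof.* Write $u=u_h$. For $w\in\mathbb R^m$, define

$$
b(w)=\sum_jw_j\ell_{\theta_j}-u,\qquad J(w)=\|b(w)\|^2+m\lambda|w|^2.
$$

*Step 1: $J$ bounds the error.* Take $\hat w$ from (3.1) and set $\xi_j=k(x_j,\cdot)-\mathcal U\ell_{\theta_j}$. Then

$$
(\hat{\mathcal U}-\mathcal U)u=\mathcal U\,b(\hat w)+\sum_j\hat w_j\xi_j.
$$

Given $\theta_1,\dots,\theta_m$, the weights are fixed, and the $\xi_j$ are independent and centered with second moments at most $\bar k^2$. All cross terms vanish, so

$$
\mathbb E\big[\|(\hat{\mathcal U}-\mathcal U)u\|^2\,\big|\,\theta_1,\dots,\theta_m\big]
\le B^2\big(\|b(\hat w)\|^2+|\hat w|^2\big)
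\le B^2\Big(1+\frac1{m\lambda}\Big)J(\hat w).
$$

*Step 2: $\hat w$ minimizes $J$.* This follows from the expansion

$$
J(w)=w^\top(L+m\lambda I)w-2w^\top\mathbf u+\|u\|^2.
$$

*Step 3: Compare with importance sampling.* Let $w^\circ_j=h(\theta_j)/m$. Then $b(w^\circ)$ is the average of the independent centered vectors $h(\theta_j)\ell_{\theta_j}-u$. Each has second moment at most $\bar\ell^2\|h\|_\pi^2$. Also $\mathbb E|w^\circ|^2=\|h\|_\pi^2/m$. Hence

$$
\mathbb EJ(\hat w)\le\mathbb EJ(w^\circ)\le\Big(\frac{\bar\ell^2}m+\lambda\Big)\|h\|_\pi^2.
$$

Since $(1+\frac1{m\lambda})(\frac1m+\lambda)=\rho^2$, the claim follows from (A.1). ∎

### A.3 Convergence of the Surrogate Likelihood

*Proof of Theorem 3.1.* By (R) and (3.2), $\Delta_y(\theta)=\int\Delta_yh_\theta\,d\pi$. Lemma A.1 gives

$$
\mathbb E\,e(\theta)^2\le K^2\rho^2\|h_\theta\|_\pi^2.
$$

Under (U), Cauchy–Schwarz in the same integral gives $e(\theta)\le A\|e\|_\pi$ for every $\theta$. Therefore

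$$
\mathbb E\sup_\theta e(\theta)^2\le A^2\int\mathbb E\,e(\theta)^2\,d\pi(\theta)\le A^4K^2\rho^2.\qquad∎
$$

### A.4 Convergence of the Surrogate Marginal Likelihood

*Proof of Theorem 3.2.* Under (U), use $|\bar\Delta_y|\le\sup_\theta e(\theta)$. Under (O), we have $\bar\Delta_y=\int\Delta_yr\,d\pi$, so Lemma A.1 applies with $h=r$. ∎

### A.5 Convergence of the Surrogate Posterior

*Proof of Theorem 3.3.* Subtracting the two Bayes formulas gives

$$
q(\theta|y)-p_\epsilon(\theta|y)=\frac{p(\theta)\Delta_y(\theta)-p_\epsilon(\theta|y)\bar\Delta_y}{q(y)}. \tag{A.2}
$$

The denominator is at least $\delta$, and $\sup_y|\bar\Delta_y|=O_p(\rho)$ by Theorem 3.2. In each of the three assertions, $p(\theta)$ and $p_\epsilon(\theta|y)$ are bounded over the arguments that vary. Under (U), Theorem 3.1 finishes the proof.

Under (O) with $\vartheta$ countable, apply Lemma A.1 with $h=r\mathbf 1_{\{\theta\}}$ and sum over $\theta$:

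$$
\mathbb E\sup_\theta p(\theta)^2e(\theta)^2\le K^2\rho^2\sum_\theta\|r\mathbf 1_{\{\theta\}}\|_\pi^2=K^2\rho^2\|r\|_\pi^2.
$$

This controls the remaining term of (A.2). ∎

### A.6 Convergence of the Surrogate Posterior Embedding

*Proof of Theorem 3.4.* Let $G=\int\ell_\theta\,\Delta_y(\theta)p(\theta)\,d\theta$. Integrating (A.2) against $\ell_\theta$ and using $\|\mu_y\|\le\bar\ell$ gives

$$
\|\tilde\mu_y-\mu_y\|\le\delta^{-1}\big(\|G\|+\bar\ell\,|\bar\Delta_y|\big).
$$

By Theorem 3.2, it remains to bound $\|G\|$. Under (U), we have $\|G\|\le\bar\ell\sup_\theta e(\theta)=O_p(\rho)$.

Under (O), let $(f_i)$ be an orthonormal basis of $\mathcal H_\ell$. Then $\langle G,f_i\rangle=\int\Delta_yf_ir\,d\pi$ and $\sum_if_i(\theta)^2=\ell(\theta,\theta)\le\bar\ell^2$. Lemma A.1 with $h=f_ir$ gives

$$
\mathbb E\|G\|^2\le K^2\rho^2\sum_i\|f_ir\|_\pi^2\le K^2\rho^2\bar\ell^2\|r\|_\pi^2.\qquad∎
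$$

### A.7 Recovery of the Original Statements

*Proof of Theorem 3.5.* Part (b) is contained in Theorems 3.1–3.4.

For (a), condition (R) says that each finite signed measure $\nu_\theta=\delta_\theta-h_\theta\pi$ has zero embedding, where $\delta_\theta$ is the point mass at $\theta$. Suppose that two distinct points $\theta,\theta'$ both have $\pi$-mass zero. Choose $(a,a')\ne(0,0)$ so that $\nu=a\nu_\theta+a'\nu_{\theta'}$ has total mass zero.

The positive and negative parts of $\nu$ then have equal mass and equal embeddings. Since $\ell$ is characteristic, $\nu=0$. But $\nu(\{\theta\})=a$ and $\nu(\{\theta'\})=a'$, a contradiction.

Thus every point but at most one is an atom of $\pi$, and $\vartheta$ is countable. If it is not countably infinite, it is finite. Then (U) holds, and Theorems 3.1–3.4 apply. ∎
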